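# Curved Exponential Families from Linear Models with Feedback and Latent Variables

Claude

*Autonomous unpublished manuscript*

## 1) Introduction

Linear models attached to mixed graphs are commonly compared by likelihood ratio tests or by the BIC. The usual justification of both assumes that the model is a curved exponential family. Richardson and Spirtes (1999, Theorem 4; see also 2002) proved that a linear mixed ancestral graph (MAG) over $k$ variables gives such a family, of dimension $k(k+1)/2$ minus the number of non-adjacent pairs. The conclusion was later extended to acyclic *arid* graphs, which are exactly the globally identifiable ones (Drton *et al.* 2011, Shpitser *et al.* 2018).

These conditions are only sufficient, and they cover neither feedback nor explicit latent variables. Models with those features can have singularities or boundaries (Geiger *et al.* 2001, Drton and Yu 2010). Drton (2016, Question 3.9) raises the problem of deciding when a linear model is smooth.

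In this paper we give a necessary and sufficient condition that allows both features. From the graph we construct a second graph, its *hull*, whose model is a curved exponential family containing all the observed distributions. We prove that:

- The equality constraints of the original model define a curved exponential family if and only if the model has the same dimension as its hull. Feedback then yields smooth families that no acyclic arid graph represents.
- The closure of the model, which retains its inequality constraints, is a curved exponential family if and only if it is the model of an acyclic arid graph.

We assume that no latent variable lies on a directed cycle, and that each feedback loop is either unconfounded or fully confounded. This covers all acyclic graphs with latent variables, all directed cyclic graphs, and block-recursive simultaneous equations with freely correlated errors in each block. Partly confounded loops are left open. Selection enters only through undirected edges among observed variables, as in a linear MAG.

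We begin with the definitions and a class of smooth models. Next we construct the hull and determine directions that must be tangent to a smooth family containing the model. These yield the characterization (Theorem 4). We close with its consequences for scoring and three examples.

## 2) Mixed Graphs and Their Linear Models

A **mixed graph** has edges $i\to j$, $i\leftrightarrow j$ and $i-j$ between distinct vertices. Certain disjoint sets of vertices are designated **blocks**, and the remaining vertices are **single**. Undirected edges join vertices of the same block, bidirected edges join single vertices, and no directed edge lies inside a block. A pair may carry several edges, and directed cycles are allowed.

If $i\leftrightarrow j$, then $i$ and $j$ are **siblings**. We write $\mathrm{pa}(C)$ for the set of vertices with a child in $C$, which may intersect $C$, and $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$.

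A **parameter** is a pair $(A,\Omega)$, with $A$ invertible and $\Omega$ positive definite, such that:

- For $i\ne j$, $A_{ji}=0$ unless $i\to j$ or $i-j$, and $\Omega_{ij}=0$ unless $i\leftrightarrow j$ or $i-j$.
- $A_{jj}=1$ for every single vertex $j$.
- $A_{\beta\beta}=\Omega_{\beta\beta}$ for every block $\beta$.

The equations $AX=\varepsilon$, with $\varepsilon\sim N(0,\Omega)$, give $X$ the covariance matrix
$$\phi(A,\Omega)=A^{-1}\Omega A^{-T}.$$
The **model** $M(G)$ of a graph $G$ is the set of these matrices. For single $j$, the **coefficient** of $i\to j$ is $-A_{ji}$.

We use two kinds of mixed graph.

- A **path diagram** has one block $U$, possibly empty, and no directed edge points into $U$. Then $A_{UU}$ is the inverse covariance matrix of $X_U$. Linear MAGs are path diagrams.
- A **chain diagram** has at most one edge per pair, and its blocks and single vertices can be arranged in a sequence in which all directed edges point forward. Such graphs are segregated in the sense of Shpitser (2015), and their blocks are parameterized as in a Gaussian chain graph (Lauritzen 1996).

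Let $G(O,L)$ be a path diagram with observed vertices $O\supseteq U$ and latent vertices $L$, and put $k=|O|$. Let $\psi$ send a parameter to the covariance matrix of $X_O$. We consider three sets of positive definite matrices:

- the **observed family** $F$, which is the image of $\psi$;
- its **closure** $\overline F$ in the positive definite cone;
- its **algebraic closure** $F^{\rm alg}$, consisting of the positive definite matrices that satisfy every polynomial equation valid on $F$.

The map $\psi$ is rational, so its differential has maximal rank $d$ on a dense open set of parameters. All three sets have semialgebraic dimension $d$ (Bochnak *et al.* 1998, Section 2.8). They are also **sign-invariant**, that is, preserved when any $X_v$ is replaced by $-X_v$.

A set of covariance matrices is a **curved exponential family** if it is a smooth embedded submanifold of the positive definite cone. This is the locally parameterized notion of Kass and Vos (1997) used by Richardson and Spirtes.

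## 3) Parameterizing Arid Chain Diagrams

For a vertex $j$, consider the sets $C\ni j$ that are connected by the bidirected edges inside $C$, and in which every vertex has a directed path to $j$ inside $C$. Their union, written $\langle j\rangle$, is again such a set. A graph is **arid** if $\langle j\rangle=\{j\}$ for every $j$ (Shpitser *et al.* 2018). Every MAG is arid, and every acyclic arid path diagram is a chain diagram.

The following theorem adds blocks to the stepwise inversion of Drton *et al.* (2011).

**Theorem 1:** If $H$ is an arid chain diagram with $k$ vertices and $e$ edges, then $\phi$ is a diffeomorphism from its parameter set onto $M(H)$. The model is a connected curved exponential family of dimension $k+e$, and is cut out of the positive definite cone by polynomial equations.

Proof. The parameter set is an open convex subset of an affine space of dimension $k+e$. We show by induction along the sequence that $M(H)$ is given by polynomial equations, and that the parameter is a rational function of $\Sigma$ whose denominators do not vanish on $M(H)$. This suffices, since a smooth map with a smooth left inverse is an embedding. Primes refer to the diagram without its last term.

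Suppose the last term is a block $\beta$. The rows $\beta$ of $\Sigma^{-1}=A^T\Omega^{-1}A$ equal the rows $\beta$ of $A$. Those rows and $\Sigma'$ are coordinates on the positive definite cone. Thus $M(H)$ is given by $\Sigma'\in M(H')$ and prescribed zeros in $\Sigma^{-1}$, and both claims follow.

Suppose the last term is a single vertex $j$. Let $\lambda$ hold the coefficients of the edges into $j$, and let $\omega=\mathrm{cov}(\varepsilon',\varepsilon_j)$. Then
$$\sigma:=\mathrm{cov}(X',X_j)=\Sigma'\lambda+A'^{-1}\omega .$$
This is a linear function $Q$ of the free entries of $(\lambda,\omega)$. We claim that $Q$ is injective.

Let $\sigma=0$, and write $Z=\lambda^TX'=z^T\varepsilon'$. Then $\mathrm{cov}(\varepsilon',Z)=-\omega$. Let $C$ be the bidirected component of $j$ in $\mathrm{supp}(z)\cup\{j\}$, and put $Z_0=\sum_{a\notin C}z_a\varepsilon_a$. By the choice of $C$, $Z_0$ is uncorrelated with $Z-Z_0$. It involves no sibling of $j$, so it is also uncorrelated with $Z$. Hence $Z_0=0$ and $\mathrm{supp}(z)=C\setminus\{j\}$.

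Since $\lambda=A'^Tz$, every vertex of $C\setminus\{j\}$ has a child in $C$. By acyclicity $C\subseteq\langle j\rangle=\{j\}$. So $z$, $\lambda$ and $\omega$ all vanish, as claimed.

The free entries are therefore $(Q^TQ)^{-1}Q^T\sigma$, and $\Omega=A\Sigma A^T$. The residual variance of $X_j$ given $X'$ is $\Omega_{jj}-\omega^T\Omega'^{-1}\omega$, which can be any positive number. So $M(H)$ is given by $\Sigma'\in M(H')$ and $\sigma=Q(Q^TQ)^{-1}Q^T\sigma$. Clearing denominators completes the induction. ∴

## 4) The Hull

Assume from now on that no latent vertex of $G(O,L)$ lies on a directed cycle. For $v\in O$, let $\mathrm{Lat}(v)$ consist of $v$ and the latent vertices that have a directed path to $v$ through latent vertices only.

The **projection** $P$ is the following path diagram on $O$ (compare Verma and Pearl 1990).

- It keeps the undirected edges of $G$.
- It has $i\to j$ if $i$ has a child in $\mathrm{Lat}(j)$.
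- It has $i\leftrightarrow j$ if $\mathrm{Lat}(i)$ and $\mathrm{Lat}(j)$ intersect or are joined by a bidirected edge.

Unless stated otherwise, $\mathrm{pa}$, $\mathrm{fa}$, siblings and $\langle j\rangle$ now refer to $P$.

Let $\tau(j)$ be the strongly connected component of $j$ under the directed edges of $P$. A **loop** is a component with more than one vertex. A loop is **unconfounded** if none of its vertices has a sibling. It is **fully confounded** if it is contained in $\langle j\rangle$ for one of its vertices $j$. This holds, for instance, when its own bidirected edges connect it. We call $G(O,L)$ **admissible** if, in addition to the assumption on latent vertices, every loop is of one of these two kinds.

In an admissible graph, call an observed vertex **ordinary** if it lies outside $U$ and outside the unconfounded loops. For ordinary $j$, the set $\langle j\rangle$ consists of ordinary vertices, contains $\tau(j)$, and is the same for all vertices of $\tau(j)$.

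Two distinct ordinary vertices $i,j$ are **linked** if $\langle i\rangle$ and $\langle j\rangle$ intersect or are joined by a bidirected edge. A linked pair is **near** if $i$ belongs to $\langle j\rangle$ or has a sibling there, or the same holds with $i$ and $j$ exchanged. The other linked pairs are **remote**.

**Algorithm Form-Hull**

Input: an admissible $G(O,L)$.

Output: its **hull** $H$, a graph on $O$ whose blocks are $U$ and the unconfounded loops.

1. Keep the undirected edges in $U$.
2. For each unconfounded loop $\tau$, each $a\in\tau$, and distinct $i,p\in\mathrm{fa}(a)$ with $i\in\tau$, insert $p-i$ if $p\in\tau$, and $p\to i$ otherwise.
3. For each ordinary $j$, insert $i\to j$ for every $i\in\mathrm{pa}(\langle j\rangle)\setminus\tau(j)$.
4. Insert $i\leftrightarrow j$ for each linked pair not yet adjacent.

If $P$ is acyclic with no undirected edges, $H$ has the directed edges of the maximal arid projection of Shpitser *et al.* (2018), and a subset of its bidirected edges. If $G$ is a MAG and $L$ is empty, then $H=G$.

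Let $d_H$ be $k$ plus the number of edges of $H$, and let $r$ be the number of remote pairs.

**Lemma 1:** If $i$ and $j$ are linked and $i\to j$ is in $H$, then $\langle i\rangle\subseteq\langle j\rangle\setminus\tau(j)$.

Proof. The set $\langle i\rangle\cup\langle j\rangle$ is connected by bidirected edges. Since $i$ has a child in $\langle j\rangle$, each of its vertices has a directed path to $j$ inside it. So it equals $\langle j\rangle$. Finally, $i$ is an ancestor of $j$ outside $\tau(j)$, so no ancestor of $i$ is in $\tau(j)$. ∴

**Theorem 2:** The hull $H$ is an arid chain diagram, and $F^{\rm alg}\subseteq M(H)$.

Proof. Listing $U$ first and then the remaining components in a topological order shows that $H$ is a chain diagram.

Suppose the set $C=\langle j\rangle$, computed in $H$, has more than one vertex. Form the union of the sets $\langle c\rangle$, $c\in C$, computed in $P$. By step 4 this union is connected by bidirected edges of $P$. By step 3 each of its vertices has a directed path to $j$ inside it. So it lies in the set $\langle j\rangle$ of $P$.

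Now $j$ has an $H$-sibling $c\in C$. As an $H$-ancestor of $j$, $c$ lies outside $\tau(j)$. Step 3 then inserted $c\to j$, which excludes $c\leftrightarrow j$. Hence $H$ is arid.

We convert a parameter $\xi$ of $G$ into a parameter of $H$ in three stages, none of which changes $X_O$.

First, substitute out the latent variables. The new error of $v$ is a combination of the old errors in $\mathrm{Lat}(v)$. No cycle passes through a latent vertex, so the result is a parameter $(A,\Omega)$ of $P$. The matrix $A$ is block triangular, so $A_{\tau\tau}$ is invertible for each component $\tau$.

Second, multiply the equations of each unconfounded loop $\tau$ by $A_{\tau\tau}^T\Omega_{\tau\tau}^{-1}$. Writing $A_a$ for row $a$ of $A$, the new rows are the rows $\tau$ of
$$\sum_{a\in\tau}A_a^TA_a/\Omega_{aa}.\tag{1}$$
They have the zeros prescribed by step 2, and their $\tau\times\tau$ submatrix is the covariance matrix of their errors. Denote the pair obtained at this stage by $\pi(\xi)$. The map $\pi$ is smooth, and $\psi=\phi\circ\pi$.

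Third, for each component $\tau=\tau(j)$ of ordinary vertices, regress $\varepsilon_\tau$ on $\varepsilon_{\langle j\rangle\setminus\tau}$ and multiply the residual by $A_{\tau\tau}^{-1}$. The new error of $j$ is $X_j$ minus a combination of the variables in $\mathrm{pa}(\langle j\rangle)\setminus\tau$, as step 3 requires.

This error lies in the span of $\varepsilon_{\langle j\rangle}$. It is therefore uncorrelated with the errors of blocks and of vertices not linked to $j$. If $i$ is linked to $j$ and $i\to j$ is in $H$, the two new errors are uncorrelated by Lemma 1. We thus have a parameter of $H$, and $F\subseteq M(H)$. Theorem 1 gives $F^{\rm alg}\subseteq M(H)$. ∴

## 5) Tangent Directions

In this section $G(O,L)$ is admissible, and $W$ is a sign-invariant $C^1$ submanifold of the positive definite cone containing $F$. We write $T_\Sigma$ for its tangent space at $\Sigma$, $E_{ij}$ for a matrix unit, and $S_{ij}=E_{ij}+E_{ji}$. (Evans 2018 studies discrete latent variable models through tangent directions at independence.)

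We may assume that $G$ has no bidirected edges. To see this, replace each by a new latent parent of its two endpoints. The projection is unchanged, and the new observed family is contained in $F$. The new model realizes every strictly diagonally dominant error covariance matrix of the old one. It thus covers an open set of the old parameters, and $d$ is unchanged.

Call a variable **isolated** in $\Sigma$ if it is uncorrelated with all other observed variables.

**Lemma 2:** Suppose a path in $W$ joins $\Sigma$ to $I$, and all variables outside a set $J$ are isolated along it. Let $j\notin J$.

(a) If $S_{aj}\in T_\Sigma$ for all $a\in J$, then $S_{aj}\in T_I$ for all $a\in J$.

(b) If $i\notin J\cup\{j\}$ and some member of $T_\Sigma$ has a non-zero $(i,j)$ entry, then $S_{ij}\in T_I$.

Proof. Let $s_v$ be the orthogonal map on symmetric matrices induced by changing the sign of $X_v$. For $v\notin J$ it fixes each point of the path, so it preserves the tangent space there. In the two cases put, respectively,
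$$\Pi=\frac{1-s_j}{2}\prod_{v\notin J\cup\{j\}}\frac{1+s_v}{2},\qquad\qquad \Pi=\frac{(1-s_i)(1-s_j)}{4}.$$
These are the orthogonal projections onto $\mathrm{span}\{S_{aj}:a\in J\}$ and onto $\mathrm{span}\{S_{ij}\}$.

Along the path, $\Pi$ commutes with the orthogonal projection onto the tangent space. The trace of their product is the dimension of the intersection of their images. Being continuous and integer-valued, it is constant. In both cases $T_\Sigma$ contains the image of $\Pi$, so $T_I$ does too. ∴

The next lemma makes a variable isolated by cancellation. Related cancellations are constructed by Drton *et al.* (2011) for correlated errors and by Evans (2021) for discrete variables. Here different edges of $P$ can share latent paths and cannot be tuned separately. We handle this with a flow.

**Lemma 3:** Let $j$ be ordinary, $J=\langle j\rangle\setminus\{j\}$, and $B=\bigcup_{c\in\langle j\rangle}\mathrm{Lat}(c)$. There is a parameter $\xi_j$ of $G$, with $\Omega$ diagonal, such that:

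1. The edges with non-zero coefficients lie inside $B$ and form no directed cycle, and none leaves $j$.
2. $X_j=\sum_{b\in B}\varepsilon_b$.
3. $\mathrm{cov}(X_a,X_j)=0$ for $a\in J$, and $\mathrm{cov}(X_\ell,X_j)\ne0$ for latent $\ell\in B$.

Proof. Let $\mathcal E$ be the set of edges inside $B$ with a latent tail. Ignoring directions, these edges connect each $\mathrm{Lat}(c)$, $c\in\langle j\rangle$. The sets $\mathrm{Lat}(c)$ of siblings intersect, so $\mathcal E$ connects $B$.

For $f:\mathcal E\to\mathbb R$, let $\mathrm{out}(b)$ and $\mathrm{in}(b)$ be the sums of $f$ over the edges leaving and entering $b$. Send one unit from each $b\ne j$ to $j$ along a spanning tree, counting flow against an edge as negative. This gives
$$\mathrm{out}(b)-\mathrm{in}(b)>0\qquad(b\in B\setminus\{j\}).$$
Each latent $\ell\in B$ is the tail of an edge of $\mathcal E$. So a small perturbation of $f$ keeps these inequalities and makes every $\mathrm{out}(\ell)$ non-zero.

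Give $\ell\to b$ in $\mathcal E$ the coefficient $f(\ell\to b)/\mathrm{out}(\ell)$. For each $a\in J$, give coefficient 1 to the first edge of a shortest directed path from $a$ to $j$ inside $B$. Set all other coefficients to zero. Let $\Omega_{bb}=\mathrm{out}(b)-\mathrm{in}(b)$ on $B\setminus\{j\}$, and $\Omega_{bb}=1$ elsewhere.

A directed cycle contains only observed vertices, and the edges chosen out of those vertices decrease the distance to $j$. This proves 1.

The coefficients out of each $b\in B\setminus\{j\}$ sum to 1. By backward induction the total effect of $b$ on $j$ is 1, which proves 2.

For $b\in B\setminus\{j\}$, forward induction now gives
$$\mathrm{cov}(X_b,X_j)=\Omega_{bb}+\mathrm{in}(b)=\mathrm{out}(b).$$
Since $\mathrm{out}(a)=0$ for observed $a$, this proves 3. ∴

Starting from $\xi_j$, scale the coefficients into $j$ to zero by a common factor. Then scale the other coefficients to zero, and move the error variances to 1. This joins $\psi(\xi_j)$ to $I$ in $F$, with all variables outside $J$ isolated. So Lemma 2 applies at every point of this path.

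**Lemma 4:** $T_I$ contains the diagonal matrices, and contains $S_{ij}$ for every adjacent pair of $H$ that is not remote.

Proof. The diagonal matrices and the edges in $U$ are obtained by varying single parameters.

*Edges from step 2.* Let $i,p\in\mathrm{fa}(a)$ be as in that step. We reverse a cycle, a standard device for cyclic models (see Ghassami *et al.* 2020). Dropping the requirement $A_{vv}=1$ yields only matrices in $\overline F$, because the diagonal can be perturbed and the rows rescaled. Since $W$ is locally closed, it contains all points of $\overline F$ close to $I$.

Start from the equations $X_v=\varepsilon_v$, with $\Omega=I$. If $i\ne a$, take a directed cycle through $i\to a$. For each of its edges $b'\to b$, replace the equation of $b$ by $X_{b'}=\varepsilon_b$. Whether or not $i=a$, the equation of $a$ now reads $X_i=\varepsilon_a$.

If $p=a$, put $q=p$. Otherwise choose a directed path from $p$ to $a$ in $G$ with latent interior. Let $q\to a$ be its last edge, and give its other edges coefficient 1. Change the equation of $a$ to $X_i=tX_q+\varepsilon_a$. The observed covariance matrix is $I+tS_{ip}+O(t^2)$, so $S_{ip}\in T_I$.

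Every remaining pair consists of an ordinary vertex $j$ and a member, parent or sibling of $\langle j\rangle$. Use $\xi_j$, $J$ and $B$ from Lemma 3.

*Members.* For $a\in J$, increase $\Omega_{aa}$ by $t>0$ and multiply the coefficients into $j$ by $s$. By parts 2 and 3 of Lemma 3,
$$\mathrm{cov}(X_J,X_j)=st\,u_a,$$
where $u_a$ is the vector of total effects of $a$ on $J$. Differentiate in $s$ at 0, divide by $t$, and let $t\to0$. By continuity of tangent spaces, the symmetric matrix with $u_a$ in row and column $j$, and zeros elsewhere, is tangent at the point $s=t=0$. The vectors $u_a$ form a unit triangular basis of $\mathbb R^J$. Lemma 2(a) gives $S_{aj}\in T_I$ for all $a\in J$.

*Parents.* If $p\in\mathrm{pa}(\langle j\rangle)\setminus\langle j\rangle$, then $G$ has an edge $p\to b$ with $b\in B$. Giving it coefficient $t$ makes $\mathrm{cov}(X_p,X_j)=t$. Apply Lemma 2(b).

*Siblings.* If $p\notin\langle j\rangle$ has a sibling in $\langle j\rangle$, some latent vertex of $B$ has a directed path to $p$ with latent interior. Let $\ell$ be the last vertex of that path in $B$. On the part from $\ell$ to $p$, give the last edge coefficient $t$ and the others coefficient 1. At $t=0$ the observed covariance matrix is $\psi(\xi_j)$, and
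$$\mathrm{cov}(X_p,X_j)=t\,\mathrm{cov}(X_\ell,X_j).$$
The derivative is non-zero by Lemma 3. Apply Lemma 2(b). ∴

**Theorem 3:** Every sign-invariant $C^1$ submanifold $W$ containing $F$ has dimension at least $d_H-r$. If $W$ has dimension $d$, then $r=0$ and $d=d_H$.

Proof. The first statement follows from Lemma 4. For the second, let $\mathcal D$ be the linear space of pairs $(\dot A,\dot\Omega)$, with $\dot\Omega$ symmetric, such that:

- The rows indexed by a block $\beta$ of $H$ have the zeros prescribed by $H$, and $\dot A_{\beta\beta}=\dot\Omega_{\beta\beta}$.
- For ordinary $j$, row $j$ of $\dot A$ is supported on $\langle j\rangle\cup\mathrm{pa}(\langle j\rangle)$.
- For distinct ordinary $i,j$, $\dot\Omega_{ij}=0$ unless the pair is near.

The blocks contribute one dimension for each of their vertices, undirected edges and incoming edges. The rest of $\dot\Omega$ contributes one for each ordinary vertex and each near pair. By Lemma 1, the vertices of $\mathrm{pa}(\langle j\rangle)\setminus\langle j\rangle$ are exactly the $H$-parents of $j$ not linked to $j$. Hence
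$$\dim\mathcal D=d_H-r+\sum_{j\text{ ordinary}}|\langle j\rangle| .$$

The map $\pi$ takes values in $\mathcal D$. Fix $(A,\Omega)=\pi(\xi)$. For ordinary $j$ and $a\in\langle j\rangle$, consider the direction
$$(E_{ja}A,\;E_{ja}\Omega+\Omega E_{aj}).$$
It lies in $\mathcal D$, because row $a$ of $A$ is supported on $\mathrm{fa}(a)$, and row $a$ of $\Omega$ on $a$ and its siblings. It lies in the kernel of $d\phi$, because $\phi(RA,R\Omega R^T)=\phi(A,\Omega)$ for invertible $R$. These directions are independent, since $A$ is invertible. Therefore
$$\mathrm{im}\,d\psi_\xi\subseteq d\phi_{\pi(\xi)}(\mathcal D),\qquad \dim d\phi_{\pi(\xi)}(\mathcal D)\le d_H-r.\tag{2}$$

Suppose $\dim W=d$. By (2) and the first statement, $d=d_H-r$. Wherever $d\psi_\xi$ has rank $d$, both spaces in (2) equal $T_{\psi(\xi)}$. Such parameters are dense, so by continuity
$$d\phi_{\pi(\xi)}(\mathcal D)\subseteq T_{\psi(\xi)}\quad\text{for every }\xi.\tag{3}$$

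Suppose $\{i,j\}$ is remote. Then $j\notin\langle i\rangle$, and some $q\in\langle i\rangle$ belongs to $\langle j\rangle$ or has a sibling there. The pair $\{q,j\}$ is near, so $(0,S_{qj})\in\mathcal D$. Taking $\xi=\xi_i$ in (3), we find that
$$A^{-1}S_{qj}A^{-T}\in T_{\psi(\xi_i)}.$$
At this parameter no edge at $j$ has a non-zero coefficient, so column $j$ of $A^{-1}$ is the $j$th unit vector. Also $(A^{-1})_{iq}=1$, by part 2 of Lemma 3. The displayed matrix thus has $(i,j)$ entry 1.

Lemma 2(b), with $J=\langle i\rangle\setminus\{i\}$, gives $S_{ij}\in T_I$. Together with Lemma 4 this implies $d\ge d_H-r+1$, a contradiction. So $r=0$ and $d=d_H$. ∴

In particular, whenever $r=0$, $M(H)$ has the least dimension among all sign-invariant curved exponential families containing $F$.

## 6) Curved Exponential Families and the Dimensionality of Linear Models

One more lemma is needed for the closure. Its obstruction is the one that characterizes chordal graphs by sums of positive semidefinite matrices (Agler *et al.* 1988; see also Drton and Yu 2010).

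**Lemma 5:** If $G(O,L)$ is admissible and $\overline F=M(H)$, then $M(H)$ is the model of an acyclic arid path diagram.

Proof. Let $\tau$ be an unconfounded loop, and put $Y=\mathrm{pa}(\tau)\setminus\tau$. Let $\Gamma$ be the undirected graph on $\tau\cup Y$ that joins all pairs adjacent in $H$ and all pairs in $Y$. The set $Y$ and the sets $\mathrm{fa}(a)$, $a\in\tau$, are complete in $\Gamma$.

Suppose $\Gamma$ has a chordless cycle $v_1,\dots,v_m$ with $m\ge4$, and put $v_{m+1}=v_1$. A complete set meets this cycle in at most two vertices, which are consecutive. So every positive semidefinite matrix $N$ supported on a complete set satisfies
$$\sum_{h=1}^m N_{v_hv_h}\ \ge\ 2\sum_{h=1}^m|N_{v_hv_{h+1}}|.\tag{4}$$
This inequality is preserved by sums and limits.

For $\Sigma\in M(H)$, let $R$ be the $\tau\times(\tau\cup Y)$ submatrix of the matrix $A$ in its unique $H$-parameter. Let $K$ be the $\tau\times\tau$ part of $R$, and put $N(\Sigma)=R^TK^{-1}R$. This is continuous in $\Sigma$. For $\Sigma\in F$ it equals the sum (1), and so satisfies (4). Since $\overline F=M(H)$, it satisfies (4) throughout $M(H)$.

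Define $N^*$ on the cycle by the quadratic form
$$\sum_{h<m}(x_{v_h}-x_{v_{h+1}})^2+(x_{v_m}+x_{v_1})^2-\delta\sum_hx_{v_h}^2,$$
and extend it by the identity to $\tau\cup Y$. For small $\delta>0$ it is positive definite and violates (4).

Its rows $\tau$ have the zeros required by $H$, so they equal $R$ for some $\Sigma\in M(H)$. The difference $N^*-N(\Sigma)$ is a Schur complement, positive semidefinite and supported on $Y$. Hence $N^*$ satisfies (4), a contradiction. Thus $\Gamma$ is chordal.

The vertices of a chordal graph can be ordered, beginning with any given complete set, so that the earlier neighbours of each vertex form a complete set (see Lauritzen 1996). Begin with $Y$, and direct the edges inside $\tau$ forward.

Gaussian elimination from the last vertex creates no non-zero entry outside $\Gamma$. It therefore turns the block equations of $\tau$ into recursive equations for this orientation, with uncorrelated errors. Conversely, (1) turns any such recursive equations into block equations allowed by $H$, because each vertex and its parents form a complete set. The model is thus unchanged.

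Do this for every unconfounded loop. The affected vertices have no siblings, so the resulting acyclic path diagram is still arid. ∴

**Theorem 4:** Let $G(O,L)$ be admissible, with $k$ observed variables, observed family $F$ of dimension $d$, and hull $H$.

(a) $F^{\rm alg}$ is a curved exponential family if and only if $d=d_H$. In that case $F^{\rm alg}=M(H)$.

(b) $\overline F$ is a curved exponential family if and only if it is the model of an acyclic arid path diagram on $O$. In that case $\overline F=M(H)$.

(c) $F$ is a curved exponential family if and only if it is an open subset of $M(H)$.

In each case the dimension of the family is $k(k+1)/2$ minus the number of non-adjacent pairs of $H$. If a condition fails, the corresponding set is not even a $C^1$ submanifold.

Proof. Suppose one of the three sets, $W$, is a $C^1$ submanifold. It is sign-invariant, contains $F$, and has dimension $d$. Theorem 3 gives $d=d_H$. By Theorems 1 and 2, $W$ is a full-dimensional submanifold of $M(H)$, and hence open in it.

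If $W$ is $\overline F$ or $F^{\rm alg}$, it is also closed. It then equals $M(H)$, which is connected. With Lemma 5, this proves necessity in all three parts.

Sufficiency in (b) and (c) follows from Theorem 1. For (a), suppose $d=d_H$. Then $\psi$ is a submersion into $M(H)$ at some point, so $F$ contains a non-empty open subset of $M(H)$. A polynomial vanishing on $F$ pulls back to a rational function that vanishes on an open set of parameters of $H$, and hence on all of them. So $M(H)\subseteq F^{\rm alg}$, and Theorem 2 gives equality. ∴

For a MAG with no latent variables, $F=M(H)$ and $H=G$, so the theorem of Richardson and Spirtes is recovered. For admissible graphs with at most one edge per pair and no latent variables, part (a) becomes purely graphical.

**Corollary 1:** Let $G$ be admissible, possibly cyclic, with no latent variables and at most one edge per pair. Then $F^{\rm alg}$ is a curved exponential family if and only if Form-Hull creates no new adjacency. Its dimension is then $k(k+1)/2$ minus the number of non-adjacent pairs of $G$.

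Proof. At $(I,I)$, the differential of $\phi$ sends the coordinate directions to independent matrices, one for each vertex and edge. So $d$ is $k$ plus the number of edges of $G$ (as in Améndola *et al.* 2020). Every adjacency of $G$ is an adjacency of $H$. Apply Theorem 4(a). ∴

## 7) The BIC Score

Given $n$ observations with a positive definite sample covariance matrix, the Gaussian log likelihood $l$ has compact superlevel sets. It therefore attains its maximum on the closed set $M(H)$, and the hull has the score
$$\mathrm{BIC}(H)=-2\max_{\Sigma\in M(H)}l(\Sigma)+d_H\log n .$$

If $d=d_H$, this is the score of the equality constraints of $G(O,L)$. If $\overline F$ is a curved exponential family, it is also the score of $G(O,L)$ itself, since the likelihood has the same supremum on $F$ and $\overline F$. The score can then be found by fitting an identifiable model with no cycles or latent variables.

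The condition $d=d_H$ compares an edge count with the rank of one Jacobian at a generic parameter. We do not give a graphical test for the stronger condition $\overline F=M(H)$.

## 8) Examples

*a) A Smooth Family That Requires Feedback*

Take the cycle $1\to2\to3\to4\to1$, and two non-adjacent vertices $p,q$ that are parents of all four. The hull replaces the directed cycle by an undirected one and adds no adjacency. By Corollary 1, $F^{\rm alg}=M(H)$ is a curved exponential family of dimension 18.

Suppose it were the model of an acyclic arid path diagram $G'$. The tangent space at $I$ shows that $G'$ and $H$ have the same adjacencies. Both parameterizations are injective and commute with sign changes. So a variable is isolated exactly when the parameters on its edges vanish, and corresponding induced subgraphs have the same models.

The triple $p,a,q$ then forces arrowheads at each $a\in\{1,2,3,4\}$ in $G'$, so no edge of the four-cycle is undirected. The consecutive triples on the cycle show that no two of its arrowheads meet. The cycle is therefore directed, a contradiction.

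By Theorem 4(b), $\overline F$ is not a curved exponential family. Thus the conditions in (a) and (b) differ.

*b) Simultaneous Equations*

Let $y_1\to y_2$, $y_2\to y_1$ and $y_1\leftrightarrow y_2$. Add $m\ge2$ uncorrelated instruments, each a parent of exactly one $y_i$, with at least one for each. In the hull every instrument is a parent of both $y_i$, so $d_H=3m+3$. The model has $2m+5$ parameters. For $m\ge3$, therefore, none of $F$, $\overline F$ and $F^{\rm alg}$ is a curved exponential family.

For $m=2$, the regression matrix of $y$ on the instruments is $A_{yy}^{-1}D$, with $D$ diagonal. These matrices are dense among $2\times2$ matrices, and the residual covariance is unrestricted. So $\overline F=M(H)$, a curved exponential family of dimension 9.

*c) A Latent Common Cause*

Suppose a latent vertex is a parent of every observed vertex, and no latent vertex lies on a cycle. The rest of the graph is arbitrary. Every loop is fully confounded and every pair is linked, so $H$ is complete. By Theorem 4, if the model imposes even one non-trivial polynomial constraint, then none of $F$, $\overline F$ and $F^{\rm alg}$ is a curved exponential family.

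## 9) References

Agler, J., Helton, J.W., McCullough, S. and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. Linear Algebra and its Applications, 107, 101–149.

Améndola, C., Dettling, P., Drton, M., Onori, F. and Wu, J. (2020). Structure learning for cyclic linear causal models. Proc. 36th Conference on Uncertainty in AI.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). Real Algebraic Geometry. Springer.

Drton, M. (2016). Algebraic problems in structural equation modeling. arXiv:1612.05994.

Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. Annals of Statistics, 39, 865–886.

Drton, M. and Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. SIAM Journal on Matrix Analysis and Applications, 31, 2665–2680.

Evans, R.J. (2018). Margins of discrete Bayesian networks. Annals of Statistics, 46, 2623–2656.

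Evans, R.J. (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.

Geiger, D., Heckerman, D., King, H. and Meek, C. (2001). Stratified exponential families: graphical models and model selection. Annals of Statistics, 29, 505–529.

Ghassami, A., Yang, A., Kiyavash, N. and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. Proc. 37th International Conference on Machine Learning.

Kass, R.E. and Vos, P.W. (1997). Geometrical Foundations of Asymptotic Inference. Wiley.

Lauritzen, S.L. (1996). Graphical Models. Oxford University Press.

Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962–1030.

Shpitser, I. (2015). Segregated graphs and marginals of chain graph models. Advances in Neural Information Processing Systems, 28.

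Shpitser, I., Evans, R.J. and Richardson, T.S. (2018). Acyclic linear SEMs obey the nested Markov property. Proc. 34th Conference on Uncertainty in AI.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. Proc. Sixth Conference on Uncertainty in AI.
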